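# Towards a Short Proof of the Multilevel Gradient Theorem: A Comparison-Based Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu and Chen computed the gradient of a trilevel optimization problem by implicit differentiation and bounded the rate of gradient descent for $n$ levels. We give short, self-contained proofs. Their main theorem, the gradient formula, follows from one comparison of function values and one matrix identity. We never differentiate an optimality condition or use the implicit function theorem, and we prove that the best responses are differentiable. For convergence, a count of products replaces three lemmas and improves the constant $n^nJ^{n+1}$ to $n2^{n-1}J^n$. The printed results need corrections: a missing transpose in one formula, and hypotheses that the convergence proofs use but the theorems omit. Examples show that these corrections are necessary.

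## 1 Introduction

Multilevel optimization describes players who move in turn, each anticipating the optimal replies of those who follow. It goes back to Stackelberg's leader–follower model and now appears in hyperparameter tuning, meta-learning and adversarial training [2, 5, 11]. To run gradient descent, the first player must differentiate through all the nested minimizers.

The main theorem of Gu and Chen [7, Theorem 3.3, with Lemmas 3.1 and 3.2] gives this derivative for three levels. Their proof takes the minimizers to be differentiable, differentiates each optimality condition, expands, and collects terms. A later derivation by Giovannelli, Kent and Vicente [5] assumes strong convexity and passes through third-order tensor formulas. Gu and Chen also state convergence rates [7, Theorems 4.1 and 4.2], the second resting on a chain of three estimates.

This paper shortens both arguments. Completing a square predicts the minimizer to first order, and comparing the objective at the predicted and true minimizers proves the prediction (Section 2). Together with the chain rule on a graph, this gives the main theorem in all dimensions, with only one, two and three derivatives of the three objectives (Section 3). The convergence rate follows because the $n$-level gradient is a sum of $2^{n-1}$ products of at most $n$ factors (Section 4).

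We depart from the printed statements in two places, and Section 5 shows that they are false otherwise.

1. The term $2f_{ZY}\,\partial g/\partial y$ in [7, Lemma 3.2] must be replaced by the sum of $f_{ZY}\,\partial g/\partial y$ and its transpose. Nothing changes for scalar $y$.
2. The convergence theorems need an objective that is bounded below. In addition, [7, Theorem 4.2] lists bounds on pure second derivatives, whereas its proof uses Lipschitz bounds along the solution map. We prove a stronger conclusion under the hypotheses that the proof uses. We also find the correct power of $J$ when all second partial derivatives are bounded.

## 2 Background

### 2.1 Notation

Derivatives are Fréchet derivatives, and the highest ones need not be continuous. We write $|\cdot|$ for Euclidean and operator norms. For scalar $f$, the gradient in $z$ is $f_Z$, and the Jacobian of $f_Z$ with respect to $x$ is $f_{XZ}$, as in [7]. A vector function $g$ has components $g^i$, Jacobian $Dg$ and partial Jacobians $g_X,g_Y$.

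### 2.2 Differentiating a Minimizer by Comparison

The following formula is classical [4, 6]. We obtain it together with the differentiability of the minimizer.

**Lemma 2.1.** *Let $\phi(u,z)$ be $m\ge2$ times differentiable. For each $u$, let $g(u)$ minimize $\phi(u,\cdot)$, with $\phi_{ZZ}(u,g(u))$ invertible. Suppose that $\phi$ is convex in $z$ or that $g$ is continuous. Then $g$ is $m-1$ times differentiable, and*
$$Dg(u)=-\phi_{ZZ}^{-1}\phi_{UZ}\quad\text{evaluated at }(u,g(u)).$$

The idea is that this matrix is the slope that cancels the cross term in Taylor's formula. Any first-order deviation from it would increase $\phi$. Comparisons of this kind are familiar in asymptotic statistics, and we borrow the convexity step from Hjort and Pollard [8, Lemma 2]. The full proof is in Appendix A.

### 2.3 Formulation of Multilevel Optimization

Player $k$ chooses $x_k\in\mathbb R^{d_k}$ and has objective $f_k(x_1,\dots,x_n)$. For $k=n,\dots,2$, form $\Phi_k(x_1,\dots,x_k)$ by substituting the responses $g_n,\dots,g_{k+1}$ into $f_k$, and set
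$$g_k(x_1,\dots,x_{k-1})=\arg\min_{x_k}\Phi_k(x_1,\dots,x_k).$$
Let $\gamma(x)$ be the vector of all decisions when $x_1=x$ and every later player responds optimally. The first player minimizes $F=f_1\circ\gamma$.

**Standing assumption.** *For each $k\ge2$, the minimizer $g_k$ exists and is unique, and the Hessian of $\Phi_k$ in $x_k$ is invertible there. Moreover, $\Phi_k$ is convex in $x_k$ or $g_k$ is continuous.*

Uniqueness and invertibility are assumed in [7, Section 3.1], along with strict convexity. If that convexity refers to $\Phi_k$, our first alternative applies. On any reading, the second alternative holds whenever the derivatives in the formulas of [7] exist, so no case is lost.

## 3 Gradients in Multilevel Optimization

### 3.1 The Gradient of Trilevel Optimization

The only computation we need is the chain rule on a graph.

**Lemma 3.1.** *For differentiable $f$ and $g$, put $\bar f(u)=f(u,g(u))$ and $T=\begin{pmatrix}I\\ Dg\end{pmatrix}$. Then*
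$$\nabla\bar f=T^\top\nabla f.\tag{1}$$
*If $f$ and $g$ are twice differentiable, so is $\bar f$, and*
$$\nabla^2\bar f=T^\top(\nabla^2f)\,T+\sum_i(f_Z)_i\,\nabla^2g^i.\tag{2}$$

The two-line proof is in Appendix A. For three levels, write $(x,y,z)$ for the variables, $g=g_3$ and $h=g_2$. Thus $F(x)=f_1(x,h(x),g(x,h(x)))$.

**Theorem 3.2 (main theorem of [7]).** *Let $f_1,f_2,f_3$ be once, twice and three times differentiable, respectively, and let the standing assumption hold. Then $g$ is twice differentiable, and $h$ and $F$ are differentiable. The following hold at $y=h(x)$, $z=g(x,y)$.*

*(a) The lower response satisfies*
$$g_X=-(f_3)_{ZZ}^{-1}(f_3)_{XZ},\qquad g_Y=-(f_3)_{ZZ}^{-1}(f_3)_{YZ}.$$

*(b) The middle response satisfies $h_X=-H_Y^{-1}H_X$, where, for $f=f_2$ and $V\in\{X,Y\}$,*
$$H_V=f_{VY}+f_{ZY}\,g_V+g_Y^\top f_{VZ}+g_Y^\top f_{ZZ}\,g_V+\sum_{i=1}^{d_3}(f_Z)_i\,(g^i)_{VY}.$$

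*(c) The full gradient is*
$$\nabla F=(f_1)_X+h_X^\top(f_1)_Y+(g_X+g_Yh_X)^\top(f_1)_Z.$$

*Proof.* Lemma 2.1 with $\phi=f_3$ and $u=(x,y)$ gives (a) for every $(x,y)$ and shows that $g$ is twice differentiable. By Lemma 3.1, $\bar f_2$ is twice differentiable, and $H_V$ is the block $(\bar f_2)_{VY}$ of (2). Lemma 2.1 with $\phi=\bar f_2$, minimized over $y$, now gives (b). Finally $F(x)=\bar f_1(x,h(x))$, so two uses of (1) give $\nabla F=(I\;\;h_X^\top)\,T^\top\nabla f_1$, which is (c). ∎

**Removing the second derivatives of $g$.** At the point in question, fix the vector $\lambda=(f_3)_{ZZ}^{-1}(f_2)_Z$ and define the function $\ell=f_2-\lambda^\top(f_3)_Z$. Since $(f_3)_Z$ vanishes on the graph of $g$, we have $\bar\ell=\bar f_2$. Since $\ell_Z=0$ at the point, (2) applied to $\ell$ reads
$$\nabla^2\bar f_2=T^\top(\nabla^2\ell)\,T.\tag{3}$$
This expresses $H_X$ and $H_Y$ through derivatives of the objectives alone, with no need to differentiate a matrix inverse.

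### 3.2 The Gradient of Multilevel Optimization

Suppose that each $f_k$ is $k$ times differentiable. If $g_{k+1},\dots,g_n$ are at least $k$ times differentiable, then so is $\Phi_k$. Lemma 2.1 then makes $g_k$ differentiable $k-1$ times and gives its Jacobian. By downward induction, all responses are differentiable.

Write $\partial_j$ for the partial derivative in $x_j$. The full derivative is a sum over paths in these partial derivatives, as in [2] and [7, Eq. (2)]. We need only the size of that sum.

**Lemma 3.3.** *Let $\psi(x_1,\dots,x_n)$ be differentiable, with values in a finite-dimensional normed space. Then $D(\psi\circ\gamma)$ is a sum of $2^{n-1}$ products. Each has one factor of the form $\partial_i\psi$ and at most $n-1$ factors of the form $\partial_jg_k$, all evaluated along $\gamma$.*

The proof, in Appendix A, observes that each level doubles the number of terms.

## 4 Theoretical Analysis

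Consider the iteration $x^{t+1}=x^t-\beta\nabla F(x^t)$ with exact responses. Assume that $F_0=F(x^0)-\inf F$ is finite. The proofs in [7] tacitly take $F\ge0$, in which case $F_0\le F(x^0)$. The expectation there denotes an average over the iterates, which we write explicitly.

### 4.1 Convergence for a Smooth Objective

**Theorem 4.1.** *If $\nabla F$ is $L$-Lipschitz and $0<\beta<2/L$, then*
$$\frac1N\sum_{t=0}^{N-1}|\nabla F(x^t)|^2\le\frac{F_0}{N\,(\beta-L\beta^2/2)}.\tag{4}$$

This is the textbook descent estimate [9, Section 1.2.3], reproved in Appendix A. It contains [7, Theorem 4.1], whose hypothesis $0\prec\nabla^2F\preceq LI$ makes $\nabla F$ $L$-Lipschitz.

### 4.2 Convergence for General Cases

It remains to bound $L$. Call the functions $\partial_if_1$ and $\partial_jg_k$ ($j<k$) the *links*, and regard them all as functions of $(x_1,\dots,x_n)$.

**Theorem 4.2.** *Let $f_1$ and the responses be differentiable, and let every link have norm at most $J\ge1$ along $\gamma$. In each case below, $\nabla F$ is $L$-Lipschitz, so (4) holds for $0<\beta<2/L$.*

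*(i) If $\psi\circ\gamma$ is $J$-Lipschitz for every link $\psi$, take $L=n2^{n-1}J^n$.*

*(ii) If every link $\psi$ is differentiable and $|\partial_i\psi|\le J$ along $\gamma$ for all $i$, take $L=n4^{n-1}J^{2n-1}$.*

The proof, in Appendix A, bounds each product in Lemma 3.3 separately.

The hypothesis of (i) is the form in which second derivatives enter the proofs of [7, Lemmas A.2 and A.3]. Since $n2^{n-1}J^n\le n^nJ^{n+1}$, part (i) gives the inequality of [7, Theorem 4.2],
$$\frac1N\sum_{t=0}^{N-1}|\nabla F(x^t)|^2\le\frac{F_0}{N}\Big(\beta-\frac{C\beta^2n^nJ^{n+1}}2\Big)^{-1},\qquad 0<\beta<\frac{2}{Cn^nJ^{n+1}},\tag{5}$$
with $C=1$. It also allows vector variables and does not require analyticity.

## 5 Examples

These examples justify our reading and our corrections of [7]. The proofs do not depend on them.

### 5.1 The Gradient Formula

**The transpose is needed.** For $x,z\in\mathbb R$ and $y\in\mathbb R^2$, take the strongly convex quadratics
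$$f_3=x^2+|y|^2+(z-y_2)^2,\qquad f_2=x^2+|y|^2+z^2+y_1(z-x).$$
Then $g=y_2$, and direct minimization gives $h(x)=\frac x7(4,-1)^\top$. This agrees with (b), where $H_Y=\begin{pmatrix}2&1\\1&4\end{pmatrix}$. The printed formula has $\begin{pmatrix}2&2\\0&4\end{pmatrix}$ in its place and returns $h_X=(\frac12,0)^\top$.

**Convexity must refer to the reduced objective.** Let $u=(x,y)\in\mathbb R^2$ and $f_2=|u|^2+z+e^z$. As $z\mapsto z+e^z$ is a diffeomorphism of $\mathbb R$, some smooth $g$ gives $\bar f_2=(x^2+y^2)(xy-1)^2$. This $g$ is the response of
$$f_3=\sqrt{1+(z-g(u))^2}+\chi(|u|^2).$$
Choose $\chi$ smooth and convex with $\chi'(|u|^2)>|\nabla^2g(u)|$. Then $f_2$ and $f_3$ have positive definite Hessians, and all minimizers are unique and nondegenerate. Yet $h(0)=0$ and $h(x)=1/x$ for $x\ne0$, so $h$ is discontinuous.

### 5.2 The Convergence Rate

**A lower bound is needed.** The function $F(x)=2x+\sqrt{1+x^2}$ has $0<F''\le1$ and $1<F'<3$. Its gradient cannot tend to zero along any sequence.

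The last two examples share one observation. Suppose that $F:\mathbb R\to\mathbb R$ is smooth and even, $F'$ is bounded, and $\beta F''(0)>2$. By the intermediate value theorem, $\beta F'(a)=2a$ for some $a>0$. Gradient descent from $a$ then alternates between $a$ and $-a$, with $|F'|=2a/\beta$ forever.

**The powers of $J$ are optimal.** For every $k\ge2$ take $f_k=x_1^2+\sum_{j=2}^n(x_j-Jx_{j-1})^2$, so that $g_k=Jx_{k-1}$. Let
$$f_1=\frac J\omega(1-\cos\omega x_n),\qquad\text{which gives }F''(0)=\omega J^{2n-1}.$$
For $\omega=J^{1-n}$, hypothesis (i) holds and $F''(0)=J^n$. For $\omega=1$, hypothesis (ii) holds and $F''(0)=J^{2n-1}$.

The choice $\omega=1$ also meets the printed hypotheses of [7, Theorem 4.2]. For $n\ge3$ and large $J$, the step $\beta=(Cn^nJ^{n+1})^{-1}$ admits a two-cycle. Those hypotheses therefore do not imply (5) with an absolute constant $C$, even if mixed derivatives are bounded too.

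**Pure second derivatives do not suffice for any $C=C(n,J)$.** Take $n=2$ and $f_2=x^2+(y-x)^2$, so the response is $y=x$. For $0<\varepsilon<1$, use an analytic version of the classical example $xy\log(x^2+y^2)$:
$$f_1=xy\,q(s),\qquad s=x^2+y^2,\qquad q(s)=\log\frac{1+s}{\varepsilon+s}.$$
For $s>0$ we have $0\le q\le s^{-1/2}$, $|q'|\le\frac1{s(1+s)}$ and $|q''|\le s^{-2}$. Hence
$$|\partial_xf_1|=|yq+2x^2yq'|\le2,\qquad|\partial_x^2f_1|=|6xyq'+4x^3yq''|\le5,$$
and likewise in $y$. The printed hypotheses thus hold with $J=5$ for every $\varepsilon$. But $F(x)=x^2q(2x^2)\ge0$ has $F''(0)=2\log(1/\varepsilon)$. Any fixed step size admits a two-cycle once $\varepsilon$ is small.

## 6 Related Work

The derivative of a minimizer is usually found by differentiating its optimality condition [6], with the implicit function theorem as justification [4]. Working with second-order expansions of the objective is also an established method, in statistics [8] and in perturbation analysis [1]. Lemma 2.1 is an elementary instance of it. Dyro et al. [3] study the Hessian of a reduced bilevel objective, and (3) is the classical reduced Hessian of a Lagrangian; see, for example, [10]. We claim none of these tools as new. Our contribution is their combination into a short proof of the results of [7], together with the sharper constants and the counterexamples.

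Sato et al. [11] treat several levels by differentiating through finitely many solver steps. Choe et al. [2] organize the multilevel chain rule as a sum over paths. The closest proof of the trilevel formula other than [7] is [5, Proposition A.1], which also reduces three levels to two, as we do. It is stated for strongly convex lower problems with Lipschitz derivatives. Here the single identity (3) replaces its tensor formulas, and the highest derivatives need only exist.

Wang and Ma [12, Lemma 2.6] bound the smoothness constant for chains in which each response depends only on the preceding variable. Theorem 4.2(ii) is a bound of the same kind in which a response may depend on all earlier variables. Both [5] and [12] also analyze inexact solves.

## 7 Conclusion

**Summary.** The trilevel gradient theorem needs only Taylor's formula, one comparison of function values, and the chain rule. The $n$-level convergence bound needs only a count of terms and the usual descent estimate.

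**Limitations and Future Directions.** Like the analysis in [7], ours assumes exact responses. We do not revisit the running-time claims or experiments of that paper. The powers of $J$ in Theorem 4.2 are optimal, but we have not optimized the factors that depend only on $n$.

## A Theoretical Proofs

The main theorem uses only the first two proofs.

**The proof of Lemma 2.1.** Translate a given point $(u_0,g(u_0))$ to the origin. There $\phi_Z=0$, and $A=\phi_{ZZ}$ is positive definite, being an invertible Hessian at a minimum. Put $P=-A^{-1}\phi_{UZ}(0,0)$. The cross term $r^\top(\phi_{UZ}+AP)u$ vanishes, so Taylor's formula gives
$$\Delta(u,r):=\phi(u,Pu+r)-\phi(u,Pu)=\tfrac12r^\top Ar+o(|u|^2+|r|^2).$$
Hence for each $\varepsilon>0$ there is $\delta>0$ such that
$$\Delta(u,r)>0\quad\text{whenever}\quad\varepsilon|u|<|r|\le\delta.\tag{6}$$
Now take $u$ small and $r=g(u)-Pu$. Minimality gives $\Delta(u,r)\le0$. Also $|r|\le\delta$. This is clear if $g$ is continuous. If $\phi$ is convex in $z$, then $|r|>\delta$ and $\Delta(u,0)=0$ would force $\Delta(u,\delta r/|r|)\le0$, contradicting (6). So (6) leaves only $|r|\le\varepsilon|u|$. Thus $g(u)=Pu+o(|u|)$, which proves differentiability and the formula.

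Finally, if $g$ is $j$ times differentiable with $1\le j\le m-2$, the formula shows that $Dg$ is too. So $g$ is $m-1$ times differentiable. ∎

**The proof of Lemma 3.1.** The chain rule gives $\nabla\bar f=f_U+\sum_i(f_Z)_i\nabla g^i=T^\top\nabla f$. In the product rule, differentiating $\nabla f$ contributes $T^\top(\nabla^2f)T$, and differentiating the $\nabla g^i$ contributes the sum in (2). ∎

**The proof of Lemma 3.3.** The case $n=1$ is immediate. For $n>1$, apply the statement for $n-1$ variables to $\bar\psi(u)=\psi(u,g_n(u))$, and substitute
$$\partial_i\bar\psi=\partial_i\psi+\partial_n\psi\;\partial_ig_n.$$
Each product splits into two and gains at most one factor. ∎

**The proof of Theorem 4.1.** Integrating $\nabla F$ along a segment gives $F(x+v)\le F(x)+\nabla F(x)^\top v+\frac L2|v|^2$. With $x=x^t$ and $v=-\beta\nabla F(x^t)$, this reads
$$(\beta-L\beta^2/2)\,|\nabla F(x^t)|^2\le F(x^t)-F(x^{t+1}).$$
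Sum over $t<N$. ∎

**The proof of Theorem 4.2.** Suppose that $\psi\circ\gamma$ is $\Lambda$-Lipschitz for every link $\psi$. By Lemma 3.3, $DF$ is a sum of $2^{n-1}$ products of at most $n$ links, each of norm at most $J$. Changing one factor at a time shows that each product is $nJ^{n-1}\Lambda$-Lipschitz. So we may take
$$L=n(2J)^{n-1}\Lambda.$$
In case (i), $\Lambda=J$. In case (ii), Lemma 3.3 applied to a link $\psi$ gives $|D(\psi\circ\gamma)|\le2^{n-1}J^n$, so $\Lambda=2^{n-1}J^n$ works. ∎
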